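\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\title[The exact long-run cost of shading]{Repeated Bidding with Concave Dynamic Value:\\ the Exact Long-Run Cost of Shading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A buyer takes part in second price auctions with Poisson arrivals and i.i.d.\ competition, and his value is a bounded non-decreasing function of the time since his last win. When this function is concave, we prove that bidding a suitable constant fraction of the value earns at least $e/(e+1)\approx 73.1\%$ of the optimal long-run average payoff, for every arrival rate and every price distribution. The constant is best possible. We also show, without concavity, that $n$ steps of a Newton iteration give a policy within $(O(1)/n)^n$ of optimal, where the known bisection has error $O(2^{-n})$ and assumes atomless prices.
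\end{abstract}
\maketitle

\section{Introduction}

\subsection{Repeated auctions with dynamic value: how much planning is needed?}
When a purchase lowers the value of the next ones, truthful bidding is in general suboptimal, even under the second price rule. Heymann, Gilotte and Chan-Renous~\cite{HGC} model this by letting the value $k(t)$ of an item depend on the \emph{age} $t$ of the last purchase. They give the buyer two options. He can compute the optimal policy by a bisection, whose error after $n$ steps is $O(2^{-n})$ if the price distribution is continuous \cite[Theorem~2]{HGC}. Or he can \emph{shade}, that is, bid $\alpha k(t)$ for a constant $\alpha\in[0,1]$.

The case for shading in~\cite{HGC} concerns concave $k$ and vanishing discount. It rests on experiments, where the best $\alpha$ earns over $99\%$ of the optimum, and on a limit theorem: for smooth data, shading is optimal in the limit of an infinite arrival rate \cite[Theorem~4]{HGC}. This leaves open how much shading can lose in a given market. We determine the worst case exactly. It is a fraction $1/(e+1)$ of the optimal long-run payoff.

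\subsection{Display advertising auctions}
The model comes from real-time bidding, where a user who has just seen an ad responds less to the next one~\cite{BGH,HCG}. Bidding systems already predict the immediate value of a display and scale it by a multiplier, so shading requires no new component. A tuned multiplier is also one of the baselines in the benchmark of Patard, Pla, Heymann and Loiseau~\cite{PPHL}, which compares policies by simulation under richer dynamics.

\subsection{Repeated auctions}
Heymann and Sakhi~\cite{HS} study the model of~\cite{HGC} when the value and the competition must be learned. Their planning step is the bisection of~\cite{HGC}.

The closest approximation result that we know is due to Fikioris, Kleinberg, Kolumbus, Kumar, Mansour and Tardos~\cite{FKKKMT}. Their bidder, in discrete time, maximizes a sum of concave rewards of the gaps between wins under a budget. They show that bids which ignore the age earn a fraction $1-1/e$ of the optimum in the long run. In our problem payments are subtracted from the reward and bids are proportional to the value, so the two guarantees concern different objectives and different policies.

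Our algorithm is an instance of Dinkelbach's method for maximizing a ratio~\cite{Dinkelbach}, and its analysis uses an inequality of Radzik~\cite{Radzik}.

\subsection{Contribution}
The main result is Theorem~\ref{th:main}. For concave $k$ and the long-run average payoff, it gives an explicit factor $\alpha^\star$ that earns at least $e/(e+1)$ of the optimum. It holds at every arrival rate and needs no regularity of the prices. Theorem~\ref{th:tight} shows that no larger constant is valid, even with only two prices. For a fixed positive discount rate we obtain the guarantee only up to an additive term, the value of one item (Corollary~\ref{cor:discount}). Theorem~\ref{th:limit} extends the limit theorem of~\cite{HGC} to all price distributions and all concave $k$ of finite initial slope.

We also improve the algorithm of~\cite{HGC}. Theorem~\ref{th:algo} replaces the error $O(2^{-n})$ by $(O(1)/n)^n$, still with one scalar differential equation per step. It allows atoms in the prices and covers the undiscounted problem. With discounting and a Lipschitz price distribution function, convergence is quadratic. All proofs are in the appendix.

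\section{Model and bidding problem}
\label{sec:model}

This section recalls the model of~\cite{HGC} and ends with the identity that we use to compare policies.

Auctions arrive as a Poisson process of rate $\mu$. The prices to beat are independent copies of a random variable $C\ge0$. A bid $b$ wins with probability $q(b)=\Pr(C<b)$, so a non-positive bid is an abstention. A win at age $t$ yields $k(t)-C$ and resets the age to $0$. The function $k:\RR_+\to\RR_+$ is non-decreasing, with $K=\sup k<\infty$. We take $k(0)=k(0+)$, which changes no payoff. Set
\[
\Lambda(b)=\mu q(b),\qquad \Pi(v)=\mu\,\EE(v-C)_+=\int_{-\infty}^v\Lambda(c)\dd c .
\]
The function $\Pi$ is convex, non-decreasing and $\mu$-Lipschitz, and $\Lambda>0$ wherever $\Pi>0$. We assume throughout that $\Pi(K)>0$, since otherwise no profit is possible. The profit rate of the bid $b$ at value $v$, and its shortfall from that of the truthful bid, are
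\begin{align*}
U(v,b)&=\mu\,\EE\big[(v-C)\mathbf 1\{C<b\}\big]=\Pi(b)+\Lambda(b)(v-b),\\
D(v,b)&=\Pi(v)-U(v,b)=\int_b^v\big(\Lambda(c)-\Lambda(b)\big)\dd c\ \ge 0 .
\end{align*}

A \emph{policy} is a bounded measurable function $b$ of the age. For a discount rate $\gamma\ge0$, let
\begin{gather*}
S_b(t)=\exp\Big(-\gamma t-\int_0^t\Lambda(b(s))\dd s\Big),\\
L_b=\int_0^\infty S_b\dd t,\qquad N_b=\int_0^\infty S_b\,U(k,b)\dd t .
\end{gather*}
Starting from age $0$, let $T$ be the time of the first win. Then $N_b$ is the expected discounted payoff of that win. In particular $N_b\le K$, and clearly $L_b\ge1/(\mu+\gamma)$. The \emph{gain} of $b$ is $g_b=N_b/L_b$.

If $\gamma>0$, then $\EE e^{-\gamma T}=1-\gamma L_b$, so the total discounted payoff from age $0$ is $V_b(0)=g_b/\gamma$. If $\gamma=0$, then $L_b=\EE T$, and $g_b$ is the long-run average payoff by the renewal-reward theorem (it is $0$ if $L_b=\infty$). This is the criterion $\lim_{\gamma\to0}\gamma V_b(0)$ of \cite[Section~4]{HGC}.

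Write $g^\star=\sup_b g_b$, and $V^\star(0)=g^\star/\gamma$ if $\gamma>0$. The greedy policy $b=k$ has $L_k<\infty$ and $N_k>0$, so $0<g_k\le g^\star\le\Pi(K)$.

\begin{lemma}
\label{lem:ode}
Let $\gamma\ge0$ and $g>0$. The equation
\begin{equation}
\label{eq:ode}
w'=\gamma w+g-\Pi(k-w)\quad\text{a.e. on }\RR_+
\end{equation}
has a unique bounded Lipschitz solution $w_g$. For every policy $b$ with $L_b<\infty$,
\begin{equation}
\label{eq:identity}
N_b-gL_b=w_g(0)-\int_0^\infty S_b\,D(k-w_g,b)\dd t .
\end{equation}
Moreover $L_{k-w_g}<\infty$. If $\gamma=0$, then $\Pi(k-w_g)\le g$ and $\Pi(k(t)-w_g(t))\to g$ as $t\to\infty$.
\end{lemma}

\noindent Identity~\eqref{eq:identity} is the usual verification argument of dynamic programming, applied to a buyer who makes one purchase and pays $g$ per unit of waiting time.

\section{Optimal bid}
\label{sec:optimal}

This section identifies the optimal bid and then shows how to compute it.

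\subsection{Differential equation}
The next lemma adapts Lemmas~2 and~3 and Theorem~1 of~\cite{HGC}. We include a proof because we need the case $\gamma=0$.

\begin{lemma}
\label{lem:opt}
Let $h=w_{g^\star}$. Then $h(0)=0$, and the policy $b^\star=k-h$ has gain $g^\star$. If $\gamma=0$ and $k$ is concave, then $b^\star$ is non-decreasing.
\end{lemma}

\subsection{Algorithm}
The bisection of~\cite{HGC} guesses the optimal value and learns only whether the guess is too high or too low. The bounded solution of~\eqref{eq:ode} gives more: a policy, whose gain can serve as the next guess. As in~\cite{HGC}, one step means one exact solution of a scalar equation on the half-line.

\begin{algorithm}[h]
\caption{Computing $g^\star$ and $b^\star$}\label{algo}
\begin{algorithmic}[1]
\State $b_0\gets k$, \quad $g_0\gets N_k/L_k$
\For{$n=0,1,2,\dots$}
\State $b_{n+1}\gets k-w_{g_n}$
\State $g_{n+1}\gets N_{b_{n+1}}/L_{b_{n+1}}$
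\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm]
\label{th:algo}
Let $\gamma\ge0$ and $\Theta=\ln\big((\mu+\gamma)\min(1/\gamma,K/g_0)\big)$, with $1/0=\infty$. The gains $g_n$ in Algorithm~\ref{algo} are non-decreasing, and for $n\ge1$
\[
0\le g^\star-g_n\le(\mu+\gamma)\,w_{g_n}(0)\le(\mu+\gamma)K\Big(\frac{\Theta}{n}\Big)^n .
\]
If $\gamma>0$, then $\|b_{n+1}-b^\star\|_\infty\le(g^\star-g_n)/\gamma$. If in addition $q$ is $\ell$-Lipschitz on $\RR$, then
\[
g^\star-g_{n+1}\le\frac{\mu\ell}{2\gamma^2}\,(g^\star-g_n)^2 .
\]
\end{theorem}

\noindent The number $w_{g_n}(0)$ is available during the run, so it provides a stopping rule.

\section{Shading strategy}
\label{sec:shading}

We now restrict the buyer to the policies $\alpha k$ with $\alpha\in[0,1]$.

\subsection{A guarantee at every arrival rate}
We shade as much as possible, subject to a uniform bound on underbidding measured through $\Pi$.

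\begin{theorem}[Shading]
\label{th:main}
Suppose $\gamma=0$ and $k$ is concave. Let
\[
\alpha^\star=\min\Big\{\alpha\in[0,1]:\ \Pi(\alpha k(t))\ge\Pi(b^\star(t))-\frac{g^\star}{e+1}\ \text{ for all }t\ge0\Big\}.
\]
Then, for every arrival rate and every price distribution,
\[
g_{\alpha^\star k}\ \ge\ \frac{e}{e+1}\,g^\star .
\]
\end{theorem}

\noindent The proof lets the buyer lose $g^\star/(e+1)$ per unit of time. By the choice of $\alpha^\star$, he stays within this allowance while he bids below $b^\star$. The curves $\alpha^\star k$ and $b^\star$ may cross several times, and concavity controls the periods of overbidding between crossings. The last period of overbidding can exceed the allowance. It is paid for by what the buyer saves just after the constraint defining $\alpha^\star$ binds.

The same factor can be used under discounting.

\begin{corollary}
\label{cor:discount}
Suppose $k$ is concave, and let $\alpha^\star$ be the factor of the undiscounted problem. For every $\gamma>0$,
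\[
V_{\alpha^\star k}(0)\ge\frac{e}{e+1}\,V^\star(0)-K .
\]
\end{corollary}

\subsection{Special case: two prices}
The worst markets have a rare low price and a frequent, slightly higher one.

\begin{theorem}
\label{th:tight}
Let $\gamma=0$. For every $\varepsilon>0$ there are a rate $\mu$, a price distribution with two values, and a smooth concave $k$ with $k(0)=0$, such that
\[
\sup_{\alpha\in[0,1]}g_{\alpha k}\le\Big(\frac{e}{e+1}+\varepsilon\Big)g^\star .
\]
\end{theorem}

\paragraph{Example with $k$ non concave}
Without concavity there is no positive guarantee. Take $k(t)=\min(t,1)^2$ and $C=0$. Every $\alpha>0$ wins all auctions and has gain at most $2/\mu$. Waiting until age $1$ before bidding has gain $\mu/(\mu+1)$.

\subsection{Asymptotic convergence}
The instances of Theorem~\ref{th:tight} change with $\mu$. When $k$ and $q$ are fixed and $k$ has finite slope, the loss vanishes as auctions become frequent.

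\begin{theorem}
\label{th:limit}
Let $\gamma=0$. Fix a price distribution and a concave $k$ with $k'(0+)<\infty$. Then $\sup_{\alpha\in[0,1]}g_{\alpha k}/g^\star\to1$ as $\mu\to\infty$.
\end{theorem}

\noindent Compared with the optimality statement of \cite[Theorem~4]{HGC}, this drops the assumptions $k,q\in C^1$, $k(0)=0$ and $q'(0)>0$. It also lets the competing policy depend on~$\mu$.

\section{Conclusion}
With a concave value and the long-run criterion, one multiplier secures $e/(e+1)$ of the optimal payoff, and in the worst case no more. We do not know whether the term $K$ in Corollary~\ref{cor:discount} can be removed. It would also be interesting to find the corresponding constant when the value depends on several past wins.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\medskip
\noindent Every function that we differentiate is locally absolutely continuous, and relations between derivatives hold almost everywhere.

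\section*{Proof of Section~\ref{sec:model}}

\subsection*{Lemma~\ref{lem:ode}}
\begin{proof}
For $v\in[0,K]$, let $\omega(v)$ be the unique root of $\gamma\omega+g=\Pi(v-\omega)$. It is non-decreasing in $v$. The right side of~\eqref{eq:ode} is Lipschitz in $w$, so for each $H>0$ there is a solution on $[0,H]$ with $w(H)=\omega(K)$. The right side is non-negative when $w\ge\omega(K)$. At times $t\ge s$, it is non-positive when $w\le\omega(k(s))$. A solution that violated
\[
\omega(k(s))\le w(s)\le\omega(K)
\]
at some $s$ could therefore not end at $\omega(K)$. These solutions are thus bounded and Lipschitz uniformly in $H$. By the Arzel\`a--Ascoli theorem, a subsequence converges as $H\to\infty$ to a solution $w_g$ on $\RR_+$ with the same bounds.

If $\gamma>0$, every $L_b$ is finite. If $\gamma=0$, then $\omega(v)=v-c$ where $\Pi(c)=g$, so
\[
c-(K-k)\le k-w_g\le c .
\]
This proves the last assertion. It also shows that $\Lambda(k-w_g)$ is eventually bounded away from $0$, so $L_{k-w_g}<\infty$.

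The right side of~\eqref{eq:ode} is non-decreasing in $w$, so the distance between two solutions is non-decreasing. If $\gamma>0$, a nonzero distance grows exponentially. If $\gamma=0$ and $w\ne w_g$, then for some $\eta>0$ either $k-w\le c-\eta$ eventually or $k-w\ge c+\eta$ eventually, and~\eqref{eq:ode} makes $w$ unbounded. This proves uniqueness.

Finally, $U(k-w_g,b)=U(k,b)-\Lambda(b)w_g$ gives
\[
(S_bw_g)'=S_b\big(g-\Pi(k-w_g)-\Lambda(b)w_g\big)=S_b\big(g-U(k,b)-D(k-w_g,b)\big).
\]
If $L_b<\infty$, then $S_b\to0$, and integration yields~\eqref{eq:identity}.
\end{proof}

\section*{Proof of Section~\ref{sec:optimal}}

Since $D\ge0$ and $D(v,v)=0$, Lemma~\ref{lem:ode} gives
\begin{equation}
\label{eq:max}
w_g(0)=\max_{b:\,L_b<\infty}\,(N_b-gL_b),\qquad\text{attained at }b=k-w_g .
\end{equation}

\subsection*{Lemma~\ref{lem:opt}}
\begin{proof}
By~\eqref{eq:max}, the map $g\mapsto w_g(0)$ is convex on $(0,\infty)$, hence continuous. It is positive for $g<g^\star$ and non-positive at $g^\star$. So $h(0)=0$, and $b^\star$ has gain $g^\star$.

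Let $\gamma=0$ and let $k$ be concave. For $\eta>0$, the function $d(t)=b^\star(t+\eta)-b^\star(t)$ satisfies
\[
d'(t)=k'(t+\eta)-k'(t)+\Pi(b^\star(t+\eta))-\Pi(b^\star(t)).
\]
Thus $d'\le0$ wherever $d\le0$. If $d(s)<0$, then $d\le d(s)$ on $[s,\infty)$. This is impossible, because $b^\star$ converges by Lemma~\ref{lem:ode}.
\end{proof}

\subsection*{Theorem~\ref{th:algo}}
\begin{proof}
Write $L_n=L_{b_n}$, $N_n=N_{b_n}$ and $F_n=w_{g_n}(0)$. By~\eqref{eq:max},
\[
F_n=N_{n+1}-g_nL_{n+1}=(g_{n+1}-g_n)L_{n+1}.
\]
Testing~\eqref{eq:max} with $b^\star$ gives $F_n\ge(g^\star-g_n)/(\mu+\gamma)\ge0$. So the $g_n$ are non-decreasing and positive. Testing it with $b_{n+2}$ gives Radzik's inequality~\cite{Radzik},
\[
F_n\ge N_{n+2}-g_nL_{n+2}=F_{n+1}+F_n\,L_{n+2}/L_{n+1}.
\]
To bound $F_n$ we may assume $F_n>0$. Then $F_0,\dots,F_n$ are positive, and
\[
\sum_{i=1}^n\frac{F_i}{F_{i-1}}\le\sum_{i=1}^n\Big(1-\frac{L_{i+1}}{L_i}\Big)\le\ln\frac{L_1}{L_{n+1}}\le\Theta .
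\]
The last step uses $L_{n+1}\ge1/(\mu+\gamma)$, $L_1\le1/\gamma$ and $g_0L_1\le N_1\le K$. Since $F_0\le K$, the inequality of arithmetic and geometric means gives $F_n\le K(\Theta/n)^n$.

Now let $\gamma>0$ and $d=w_{g_n}-h=b^\star-b_{n+1}$. Then
\[
d'=\gamma d-(g^\star-g_n)+\big[\Pi(b^\star)-\Pi(b^\star-d)\big],
\]
and the bracket is zero or has the sign of $d$. If $|d|$ ever exceeded $(g^\star-g_n)/\gamma$, it would grow without bound, whereas $d$ is bounded. This proves the bound on the bids. If $q$ is $\ell$-Lipschitz, then $D(v,b)\le\mu\ell(v-b)^2/2$. Identity~\eqref{eq:identity} with $g=g^\star$ then gives $g^\star-g_{n+1}\le\mu\ell\|d\|_\infty^2/2$. (A quadratic loss estimate of this kind also appears in~\cite{HS}.)
\end{proof}

\section*{Proof of Section~\ref{sec:shading}}

Throughout this part, $a=1/e$.

\subsection*{Theorem~\ref{th:main}}
\begin{proof}
Multiply values and prices by a common constant so that $g^\star=1+a$. Then $g^\star/(e+1)=a$, and we must show $g_{\alpha^\star k}\ge1$. Put $P^\star=\Pi(b^\star)$. By Lemmas~\ref{lem:ode} and~\ref{lem:opt}, the functions $b^\star$ and $P^\star$ are non-decreasing, $P^\star(\infty)=1+a$, and
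\[
h(0)=0,\qquad h'=1+a-P^\star\ge0 .
\]
The set defining $\alpha^\star$ is closed and does not contain $0$. It contains every $\alpha\le1$ close enough to $1$, because $b^\star\le k\le K$ and $\Pi$ is Lipschitz. So $\alpha=\alpha^\star$ exists and lies in $(0,1)$. Define
\begin{gather*}
\beta=\alpha k,\qquad x=(1-\alpha)k,\qquad P=\Pi(\beta),\qquad r=\Lambda(\beta),\qquad S=S_\beta,\\
u=\beta-b^\star=h-x,\qquad \delta=P^\star-P,\qquad D=D(b^\star,\beta)=\delta+ru .
\end{gather*}
The functions $\beta,x,P,r$ are non-decreasing, $x$ is concave, and $S'=-rS$. We have $\delta\le0$ where $u\ge0$, and $\delta\ge0$ where $u\le0$.

By the definition of $\alpha$, $\delta\le a$. Lowering $\alpha$ by $\eta$ changes $P$ by at most $\mu K\eta$, so minimality gives $\sup\delta=a$. Since $\delta$ is continuous on $[0,\infty]$, there is $t_0\in[0,\infty]$ with
\begin{equation}
\label{eq:binding}
\delta(t_0)=a,\qquad\text{and hence}\qquad P^\star(t_0)\ge a,\quad P(t_0)\le1,\quad u(t_0)<0 .
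\end{equation}
Also $P(\infty)\ge1$, so $L_\beta<\infty$. Let
\[
I(t)=\int_0^tS\,(a-D)\dd s,\qquad J=I-Su .
\]
By~\eqref{eq:identity}, $N_\beta-L_\beta=I(\infty)=J(\infty)$. We must show that this number is non-negative. Differentiation gives
\begin{equation}
\label{eq:J}
J'=S\,(a-\delta-u')=S\,(x'+P-1).
\end{equation}
Moreover,
\begin{equation}
\label{eq:under}
D\le\delta\le a\quad\text{wherever }u\le0 .
\end{equation}

\medskip\noindent\emph{Step 1: small factors and early ages.}
Let $M=\min(I,J)=I-Su_+$. Since $u(0)\le0$, we have $M(0)=0$. On $\{u\le0\}$ we have $M'=I'\ge0$, by~\eqref{eq:under}. On $\{u>0\}$ we have $M'=J'$.

Suppose $(1-\alpha)(1+a)\ge1$. Monotonicity of $b^\star$ gives $k'\ge h'$. So on $\{u>0\}$,
\[
x'+P\ge(1-\alpha)(h'+P^\star)=(1-\alpha)(1+a)\ge1 .
\]
Then $M$ is non-decreasing by~\eqref{eq:J}, and $I(\infty)\ge0$ as required.

From now on we assume the opposite, which reads $\kappa:=\alpha/(1-\alpha)>a$. As $x$ is concave and bounded, there is a finite $t_c\ge0$ such that $x'>1$ before $t_c$ and $x'\le1$ after $t_c$. By~\eqref{eq:J}, $M$ is non-decreasing on $[0,t_c]$. Therefore
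\begin{equation}
\label{eq:early}
I\ge0\quad\text{on }[0,t_c].
\end{equation}

\medskip\noindent\emph{Step 2: overbidding that ends in a crossing.}
We claim that $D(t)\le a$ whenever $t\ge t_c$, $u(t)>0$, and some $s>t$ has $u(s)\le0$ and $P(s)\le1$.

We may take $s$ to be the first zero of $u$ after $t$. Let $f(y)=1-a/\max(y,a)$, which is non-negative and non-decreasing. On $[t,s]$,
\begin{equation}
\label{eq:slope}
-u'\le f(P^\star)\,(b^\star)' .
\end{equation}
This is clear where $u'\ge0$. Where $u'<0$ we have $0\le h'<x'\le1$. So $v=-u'/x'$ satisfies
\[
0<v=1-h'/x'\le1-h'=P^\star-a .
\]
Since $(b^\star)'=\kappa x'-u'$ and $\kappa>a$, we obtain
\[
\frac{-u'}{(b^\star)'}=\frac{v}{\kappa+v}\le\frac{P^\star-a}{P^\star},
\]
which proves~\eqref{eq:slope}.

Integrate~\eqref{eq:slope} and use $b^\star(t)<\beta(t)\le\beta(s)=b^\star(s)$:
\[
u(t)\le\int_{b^\star(t)}^{\beta(s)}f(\Pi(c))\dd c\le u(t)f(P(t))+\int_{\beta(t)}^{\beta(s)}f(\Pi(c))\dd c .
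\]
Put $Q=\max(P(t),a)\in[a,1]$, so that $1-f(P(t))=a/Q$. Multiply by $r(t)$, which is at most $\Lambda(c)$ for $c\ge\beta(t)$, and substitute $y=\Pi(c)$. This gives
\[
\frac aQ\,r(t)u(t)\le\int_{P(t)}^1f(y)\dd y=1-Q+a\ln Q .
\]
The tangent to the logarithm at $e^{-1/2}$ gives $\ln Q\le\sqrt e\,Q-3/2$. Hence
\[
Q(1-Q+a\ln Q)\le Q\Big(1-\frac{3a}2-(1-e^{-1/2})Q\Big)\le\frac{(1-3a/2)^2}{4(1-e^{-1/2})}<0.13<a^2 .
\]
So $r(t)u(t)\le a$. As $\delta(t)\le0$, the claim follows.

\medskip\noindent\emph{Step 3: reduction to the last period of overbidding.}
Let $\bar t=\sup\{t:P(t)\le1\}$. By~\eqref{eq:binding}, $\bar t\ge t_0$. If $\bar t=\infty$, then $\delta(\infty)=a$, so $u<0$ at all large ages. Step~2 and~\eqref{eq:under} then give $D\le a$ on $[t_c,\infty)$, and $I(\infty)\ge0$ by~\eqref{eq:early}.

Suppose $\bar t<\infty$. By~\eqref{eq:J}, $J$ is non-decreasing after $\bar t$, so it suffices to show $J(\bar t)\ge0$. Let $z$ be the last age in $[0,\bar t]$ at which $u\le0$; thus $z\ge t_0$. Step~2, \eqref{eq:under} and~\eqref{eq:early} show that
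\begin{equation}
\label{eq:I}
I\ge0\ \text{ on }[0,z],\qquad I\text{ is non-decreasing on }[t_c,\infty)\cap[0,z].
\end{equation}
If $z=\bar t$, then $J(\bar t)\ge I(\bar t)\ge0$ and we are done.

In the remaining case, $u(z)=0$ and $u>0$ on $(z,\bar t]$. Let $t_1\in(t_0,z]$ be the first zero of $u$ after $t_0$. After $t_0$ we have $P^\star\ge a$, hence $h'\le1$ and
\begin{equation}
\label{eq:speed}
u'\le1-x'\le1 .
\end{equation}
In particular $u$ decreases on $[t_0,t_c]$ if $t_0<t_c$. So $t_1>t_c$ in all cases. Set
\[
\lambda=r(t_1)=\Lambda(b^\star(t_1)),
\]
which is positive because $P^\star(t_1)\ge a$.

\medskip\noindent\emph{Step 4: the amount saved on $[t_0,t_1]$.}
On this interval $\beta\le b^\star\le b^\star(t_1)$. Hence $r\le\Lambda(b^\star)\le\lambda$ and $\delta\le-\lambda u$. It follows that
\[
a-D=(a-\delta)-ru\ \ge\ \frac r\lambda(a-\delta)+\frac r\lambda\,\delta=\frac{ar}\lambda .
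\]
Since $I(t_0)\ge0$, we get $I(t_1)\ge\frac a\lambda\big(S(t_0)-S(t_1)\big)$. Next, by~\eqref{eq:speed},
\[
\delta'=\Lambda(b^\star)(b^\star)'-r\beta'\ge-ru'\ge-r .
\]
As $\delta(t_0)=a$ and $\delta(t_1)=0$, this forces $\int_{t_0}^{t_1}r\ge a$, that is, $S(t_0)\ge e^aS(t_1)$. With~\eqref{eq:I} and $S(t_1)\ge S(z)$, we conclude that
\begin{equation}
\label{eq:saved}
J(z)=I(z)\ge I(t_1)\ge\frac{S(z)}\lambda\,a\,(e^a-1).
\end{equation}

\medskip\noindent\emph{Step 5: the amount spent on $[z,\bar t]$.}
Here $\beta\ge b^\star\ge b^\star(t_1)$, so $r\ge\lambda$ and $-\delta\ge\lambda u$. By~\eqref{eq:J}, $-J'\le S\,(u'-\lambda u-a)$. For $0\le s\le\bar s:=\bar t-z$, define
\[
\sigma(s)=e^{\lambda s}\,\frac{S(z+s)}{S(z)},\qquad G(s)=e^{-\lambda s}u(z+s)-\frac a\lambda\big(1-e^{-\lambda s}\big).
\]
The previous bound reads $-J'(z+s)\le S(z)\,\sigma(s)\,G'(s)$. The function $\sigma$ is positive and non-increasing, $\sigma(0)=1$ and $G(0)=0$. Integration by parts therefore gives
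\[
J(z)-J(\bar t)\le S(z)\Big(\sigma(\bar s)G(\bar s)+\int_0^{\bar s}(-\sigma')\,G\dd s\Big)\le S(z)\max_{[0,\bar s]}G .
\]
By~\eqref{eq:speed}, $u(z+s)\le s$. Thus
\[
\lambda G(s)\le(\lambda s+a)e^{-\lambda s}-a\le e^{a-1}-a=a\,(e^a-1),
\]
where the equality uses $a=1/e$. Comparison with~\eqref{eq:saved} gives $J(\bar t)\ge0$.
\end{proof}

\subsection*{Corollary~\ref{cor:discount}}
\begin{proof}
Let $g^\star$, $h\ge0$, $b^\star$ and $g=g_{\alpha^\star k}$ refer to the undiscounted problem. For a policy $b$, compute $S_b,L_b,N_b$ at the rate $\gamma>0$. As in Lemma~\ref{lem:ode},
\[
(S_bh)'=S_b\big(g^\star-\gamma h-U(k,b)-D(b^\star,b)\big).
\]
Integration gives $N_b\le g^\star L_b$. Hence $V^\star(0)\le g^\star/\gamma$.

Under $\alpha^\star k$, the pairs (waiting time, payoff) of successive wins are i.i.d. By Wald's identity, the expected undiscounted payoff up to and including the first win after time $t$ is $g$ times the expected date of that win. It is therefore at least $gt$. That last win yields at most $K$, so the expected payoff by time $t$ is at least $gt-K$. Integrating against $\gamma e^{-\gamma t}\dd t$ gives $V_{\alpha^\star k}(0)\ge g/\gamma-K$. Now apply Theorem~\ref{th:main}.
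\end{proof}

\subsection*{Theorem~\ref{th:tight}}
\begin{proof}
Let $m$ be large and $\mu=m+1$. The price is $m-a$ with probability $1/(m+1)$, and $m+1-a$ otherwise. So low prices arrive at rate $1$ and high prices at rate $m$. Take a smooth, bounded, non-decreasing, concave $k$ with $k(0)=0$ and $k(t)=m+t$ on $[m^{-2},m]$. By concavity, $k(t)\le m+t$ for all $t$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\alpha$.

The constant bid $m$ wins exactly the low prices, so its $T$ is exponential with mean $1$. Hence
\[
g^\star\ge\EE\big[(m+T)\mathbf 1\{m^{-2}\le T\le m\}\big]-(m-a)=1+a-o(1).
\]

Now fix $\alpha\in[0,1]$. Let $s_1\le s_2$ be the infima of the ages at which $\alpha k$ exceeds the low and the high price. If $s_1=\infty$, the gain is $0$. Otherwise, with $C_T$ the price paid at the first win,
\[
g_{\alpha k}\le1+\frac{\EE[m-C_T]}{\EE T}=1+\frac{a-\Pr(C_T\text{ is high})}{\EE T}.
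\]
If $s_1\ge\sqrt m$, this is at most $1+a/\sqrt m$. If $s_1<\sqrt m$, then $\alpha(m+\sqrt m)>m-a$, so $\alpha\ge1-o(1)$. The bid has slope $\alpha$ on $[m^{-2},m]$, whence $s_2-s_1\le m^{-2}+1/\alpha\le1+o(1)$. Therefore
\[
\Pr(C_T\text{ is high})=e^{-(s_2-s_1)}\frac m{m+1}\ge a-o(1).
\]
Also $s_2\ge1-a$, and wins occur at rate at most $1$ before $s_2$, so $\EE T\ge1-e^{a-1}$. In all cases $g_{\alpha k}\le1+o(1)$. Since $1/(1+a)=e/(e+1)$, the result follows.
\end{proof}

\subsection*{Theorem~\ref{th:limit}}
\begin{proof}
For $s>0$, let $\varphi(s)=\max_{t\ge0}(k(t)-st)$, attained at $t_s$. For any policy $b$ with $L_b<\infty$ we have $U(k(t),b(t))\le\Pi(\varphi(s))+st\,\Lambda(b(t))$ and $\int_0^\infty t\,\Lambda(b)S_b\dd t=\EE T=L_b$. Hence
\begin{equation}
\label{eq:upper}
g^\star\le s+\Pi(\varphi(s)).
\end{equation}

Suppose $\Pi(\varphi(s))\ge s$, and take $\alpha=\varphi(s)/k(t_s)\in(0,1]$. Then $\Pi(\alpha k)\ge s$ after $t_s$. Also $(1-\alpha)k(t_s)=st_s$, so concavity and monotonicity give $(1-\alpha)k(t)\ge s\min(t,t_s)$. We split the payoff into a guaranteed margin and a surplus, as in the threshold proof of the prophet inequality~\cite{SC}:
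\begin{align*}
N_{\alpha k}&=\EE\big[(1-\alpha)k(T)\big]+\int_0^\infty S_{\alpha k}\,\Pi(\alpha k)\dd t\\
&\ge s\int_0^{t_s}S_{\alpha k}\dd t+s\int_{t_s}^\infty S_{\alpha k}\dd t=sL_{\alpha k}.
\end{align*}
We have shown that
\begin{equation}
\label{eq:lower}
\Pi(\varphi(s))\ge s\quad\Longrightarrow\quad\sup_{\alpha\in[0,1]}g_{\alpha k}\ge s .
\end{equation}

Let $c_0<K$ be the essential infimum of $C$. If $k(0)>c_0$, then $g_k\ge\Pi(k(0))$, which is a positive multiple of $\mu$. Inequality~\eqref{eq:upper} with a fixed $s>k'(0+)$ gives $g^\star\le s+\Pi(k(0))$. So $g_k/g^\star\to1$.

If $k(0)\le c_0$, then $s_0=\sup_{t>0}(k(t)-c_0)/t$ lies in $(0,k'(0+)]$. We have $\varphi(s_0)\le c_0$, so $g^\star\le s_0$ by~\eqref{eq:upper}. For $0<s<s_0$ we have $\varphi(s)>c_0$, so $\Pi(\varphi(s))\ge s$ for all large $\mu$. By~\eqref{eq:lower}, the lower limit of the ratio is at least $s/s_0$. Let $s$ increase to $s_0$.
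\end{proof}

\end{document}
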